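\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMP}{\textsc{Max-Min-$k$-Partition}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\cut}{\operatorname{cut}}

\title{Unweighted Max-Min $k$-Partitioning\\
Takes Time $2^{\Theta(n\log\log n)}$ under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \MMP, an $n$-node graph is split into $k$ parts of more than $m$ nodes each, so as to maximize the weight left inside the parts after the worst removal of $m$ nodes. On unweighted graphs, with $k$ and $m$ in the input, we solve this problem in time $2^{O(n\log\log n)}$, and we rule out time $2^{o(n\log\log n)}$ under the Exponential Time Hypothesis (ETH). For integer weights of absolute value at most $\Lambda$, our running time is $2^{O(n+n\rho)}$, where $\rho=\min\{\log k,\ \log(n\Lambda)/k\}$. Under ETH, the term $n\rho$ is optimal up to a constant factor, even for non-negative weights, whenever $k$ lies between a large constant and $n^{1/20}$ and $k,\Lambda$ are reasonably regular functions of $n$.
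\end{abstract}

\section{Preliminaries}

We work in the model of robust coalition formation of Ismaili~\cite{Ism}. An instance is a tuple $\langle N,L,w,k,m,\theta\rangle$.
\begin{itemize}
\item $(N,L,w)$ is a simple undirected graph on $n$ nodes with integer link weights. Unlinked pairs have weight $0$, and $\Lambda\geq1$ denotes an integer upper bound on $|w|$. The graph is \emph{unweighted} if all weights lie in $\{0,1\}$.
\item $k$ is the number of parts that the defender must form, with $2\leq k<n$.
\item $m\geq 0$ is the budget of the attacker.
\item $\theta\in\mathbb Z$ is the value that the defender wants to secure.
\end{itemize}
For a family $\pi=\{S_1,\ldots,S_k\}$ of disjoint node sets, $W(\pi)$ is the total weight of the links having both ends in the same set, or $-\infty$ if one of the sets is empty. An \emph{attack} $M\subseteq N$ turns $\pi$ into $\pi_{-M}=\{S_1\setminus M,\ldots,S_k\setminus M\}$, and its \emph{damage} is $W(\pi)-W(\pi_{-M})$. The value secured by $\pi$ is
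\[
W_{-m}(\pi)=\min_{|M|\leq m}W(\pi_{-M}).
\]
It is finite exactly when all parts have at least $m+1$ nodes.

\begin{definition}
\MMP{} asks whether some partition $\pi$ of $N$ into $k$ parts has $W_{-m}(\pi)\geq\theta$.\footnote{Our results also hold if nodes may be left unassigned. The algorithms then try every subset of $N$. The lower bounds use non-negative weights, for which adding a node to a part never hurts.}
\end{definition}

We write $[k]=\{1,\ldots,k\}$ and take logarithms in base $2$. Running times omit factors polynomial in the input length. The following quantity governs all our bounds:
\[
\rho=\min\Bigl\{\log k,\ \frac{\log(n\Lambda)}{k}\Bigr\}.
\]

\begin{definition}
Integer functions $k(n)\geq2$ and $\Lambda(n)\geq1$ form a \emph{regular pair} if both are computable in time polynomial in $n$, and the corresponding function $\rho$ satisfies $\rho(n+1)\leq2\rho(n)$ for all large $n$.
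\end{definition}

We use two known facts.
\begin{enumerate}
\item[(F1)] ETH~\cite{IP} and the sparsification lemma~\cite{IPZ} imply that, for some $\eta>0$, no algorithm decides \textsc{3SAT} on formulas with $\alpha$ clauses in time $2^{\eta\alpha}$.
\item[(F2)] (Erd\H os~\cite{Erd}.) If a real vector has $\sigma\geq1$ non-zero entries, then a uniformly random $0/1$ vector is orthogonal to it with probability at most $\binom{\sigma}{\lfloor\sigma/2\rfloor}2^{-\sigma}\leq\min\{1/2,\sigma^{-1/2}\}$.
\end{enumerate}

\section{Exact Complexity of \MMP}

Ismaili~\cite{Ism} showed that \MMP{} is $\Sigma_2^P$-complete for $k=2$ with signed weights and for $k=3$ with non-negative weights. For such $k$, exhaustive search still takes only time $2^{O(n)}$. Without an attacker, dynamic programming over subsets takes time $3^n$ for all $k$ and all weights. One may therefore hope for a single-exponential algorithm in general. This section shows that under ETH there is none, and determines what can be achieved instead:
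\begin{enumerate}
\item[(a)] on unweighted graphs, the optimal running time is $2^{\Theta(n\log\log n)}$;
\item[(b)] on unweighted graphs, time $2^{O(n)}$ is possible for $k=O(1)$ and again for $k=\Omega(\log n)$, but not for any regular choice of $k$ with $k\to\infty$ and $k=o(\log n)$;
\item[(c)] with weights written in binary, the optimal running time is $2^{\Theta(n\log n)}$.
\end{enumerate}
All three follow from an upper bound $2^{O(n+n\rho)}$ (Theorem~\ref{th:upper}) and a lower bound $2^{\Omega(n\rho)}$ (Theorem~\ref{th:lower}). We begin with the upper bound. Its source is the rule that no part may be emptied: the more parts there are, the smaller the attacker's budget must be.

\begin{observation}\label{ob:size}
Every yes-instance satisfies $m+1\leq n/k$.
\end{observation}
\begin{proof}
A partition of finite value has $k$ disjoint parts of at least $m+1$ nodes each.
\end{proof}

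\begin{theorem}\label{th:upper}
\MMP{} with $|w|\leq\Lambda$ can be solved in time
\[
\min\bigl\{(2k)^n,\ 3^n(n\Lambda)^{2n/k}\bigr\}=2^{O(n+n\rho)}.
\]
\end{theorem}
\begin{proof}
Trying all partitions and all attacks gives the first bound. For the second, we may assume $m+1\leq n/k$ by Observation~\ref{ob:size}. Let $\pi$ be a family of disjoint sets of size at least $m+1$. Its \emph{profile} is the vector $P_\pi=(W_{-j}(\pi))_{0\leq j\leq m}$. Each entry is an integer of absolute value at most $\binom n2\Lambda$, so there are at most $(n^2\Lambda)^{m+1}\leq(n\Lambda)^{2n/k}$ profiles. If $S$ is a further such set, disjoint from those of $\pi$, then
\[
P_{\pi\cup\{S\}}(j)=\min_{0\leq j'\leq j}\bigl(P_\pi(j')+P_{\{S\}}(j-j')\bigr).
\]
All profiles $P_{\{S\}}$ can be computed in total time $3^n$.

Let $\mathcal P(i,U)$ be the set of profiles of the partitions of $U\subseteq N$ into $i$ sets of size at least $m+1$. The formula gives $\mathcal P(i,U)$ from the sets $\mathcal P(i-1,U\setminus S)$ with $S\subseteq U$ and $|S|\geq m+1$. There are at most $3^n$ pairs $(U,S)$. We accept if some $P\in\mathcal P(k,N)$ has $P(m)\geq\theta$.
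\end{proof}

For the lower bound, we must fit a formula with about $n\rho$ clauses into $n$ nodes. The defender will write an assignment by placing up to $n$ \emph{tokens} into the parts, at a rate of $\Theta(\log k)$ bits per token. The attacker will check it by choosing one of $O(n/k)$ \emph{tests}, which verify $\Theta(\log(n\Lambda))$ bits each on average. We (1) reduce \textsc{3SAT} to tests that read only two parts each, and (2) build a graph in which the way the attacker divides the budget between two parts selects the test.

In the three lemmas below, $n$ exceeds a sufficiently large absolute constant, and
\begin{equation}\label{eq:range}
1000\leq k\leq n^{1/20},\qquad 1\leq\Lambda\leq k^k.
\end{equation}
Let $m$ be the number in $\{\lfloor n/k\rfloor-1,\lfloor n/k\rfloor-2\}$ that has the same parity as $k$, and put
\[
b=\log(n\Lambda),\qquad \beta=\lfloor n^{1/4}\rfloor,\qquad d=\lfloor n^{1/3}\rfloor.
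\]
Then $m\geq n^{19/20}-3$, $\ b\leq\beta$, $\ 2k\beta\leq d$, and $0\leq n-k(m+1)<2k$.

\begin{definition}
A \emph{test system} consists of a set $X$ of tokens and $s$ tests. Test $x$ has two distinct \emph{rows} $a_x,a'_x\in[k]$, an integer \emph{capacity} $\kappa_x\geq0$, and coefficients $c_{x,a}:X\to\{0,\ldots,\Lambda\}$ for $a\in[k]$, which vanish unless $a\in\{a_x,a'_x\}$. A \emph{distribution} splits $X$ into possibly empty sets $X_1,\ldots,X_k$. It \emph{passes} test $x$ if
\[
\load_x:=\sum_{a\in[k]}\sum_{u\in X_a}c_{x,a}(u)\ \leq\ \kappa_x,
\]
and it is a \emph{solution} if it passes all tests. We require the following.
\begin{enumerate}
\item[(T1)] $|X|=kq$ for an integer $1\leq q\leq m/100$, and $1\leq s\leq m/5000$.
\item[(T2)] In each test, the capacity and the sum of all coefficients are both at most $d\Lambda$.
\item[(T3)] The sum $\gamma=\sum_xc_{x,a}(u)$ is the same for all tokens $u$ and rows $a$.
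\item[(T4)] Every solution has $|X_1|=\cdots=|X_k|=q$.
\end{enumerate}
\end{definition}

To keep the number of tests small, we use a variant of the detecting matrices from coin weighing~\cite{Lin,GK}, as Bonamy et al.~\cite{Bon} did for multicoloring. The proof is the usual probabilistic one.

\begin{lemma}\label{lem:detect}
Let $t=\lceil160\beta/b\rceil$. In time $2^{O(\sqrt n)}$ one can find $h_1,\ldots,h_t\in\{0,\ldots,\Lambda\}^\beta$ such that no non-zero $z\in\mathbb Z^\beta$ with $\|z\|_1\leq2\beta$ is orthogonal to all of them.
\end{lemma}
\begin{proof}
There are at most $2^\beta\binom{3\beta}{\beta}\leq2^{4\beta}$ vectors $z$ to consider. We draw the $h_i$ independently.

If $\Lambda\geq n$, draw them uniformly from $\{0,\ldots,\Lambda\}^\beta$. A fixed $z\neq0$ is orthogonal to $h_i$ with probability at most $1/\Lambda\leq2^{-b/2}$. The failure probability is thus at most $2^{4\beta-80\beta}<1$.

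If $\Lambda<n$, then $b\leq2\log n$, and we draw them uniformly from $\{0,1\}^\beta$. By (F2), a vector with at least $n^{1/8}$ non-zero entries is orthogonal to $h_i$ with probability at most $n^{-1/16}\leq2^{-b/32}$. There are at most $(4\beta^2+1)^{n^{1/8}}\leq n^{n^{1/8}}$ other non-zero vectors, and for each of them this probability is at most $1/2$. The failure probability is at most
\[
2^{4\beta-5\beta}+2^{\,n^{1/8}\log n-80\beta/\log n}<1.
\]

So suitable vectors exist. As $t\leq161\beta/b$ and $\Lambda+1\leq 2^b$, exhaustive search finds them in time $(\Lambda+1)^{\beta t}2^{O(\beta)}=2^{O(\beta^2)}$.
\end{proof}

\begin{lemma}\label{lem:sat}
Let $\varepsilon=10^{-7}$ and $r=\lfloor(\log k)/3\rfloor$. From a 3CNF formula with $1\leq\alpha\leq\varepsilon n\rho$ clauses, one can construct at most $4^{\alpha/r+k}$ test systems such that the formula is satisfiable if and only if one of them has a solution. This takes time $2^{O(\sqrt n)}$, plus polynomial time per system.
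\end{lemma}
\begin{proof}
Let $q=\lceil\alpha/(kr)\rceil$, so that $kq\leq\alpha/r+k$. A \emph{cell} is a pair $(a,j)$ of a row $a\in[k]$ and a column $j\in[q]$. Spread the clauses over the cells, at most $r$ to a cell. Give each cell $e$ a set $V(e)$ of exactly $3r$ variables, made of the variables of its clauses and, if needed, fresh ones. If the clauses of some cell are unsatisfiable, we output no system. Otherwise, since $2^{3r}\leq k$, we can fix for each cell $e$ a surjection from $[k]$ onto the assignments of $V(e)$ that satisfy the clauses of $e$. In this way every cell reads every \emph{label} in $[k]$ as an assignment.

For each column, choose a multiset of $k$ labels, and create $k$ tokens of that column carrying these labels. There are $\binom{2k-1}{k}^q\leq4^{kq}$ choices in total, and we build one system for each. Under a distribution, the tokens \emph{in cell $(a,j)$} are the tokens of column $j$ that lie in $X_a$.

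We define two kinds of \emph{counters}. For each cell $e$, counter $y_e$ is the number of tokens in $e$. Next, for each variable $v$, order cyclically the cells $e$ with $v\in V(e)$. For each such cell $e$, with successor $e^+$ (possibly $e$ itself), let
\[
y_{e,v}=\#\{\text{tokens in $e$ that set $v$ true}\}+\#\{\text{tokens in $e^+$ that set $v$ false}\},
\]
where a token is read by the cell it is in. All counters equal $1$ if and only if each cell holds one token and the resulting assignments agree on shared variables. Hence the formula is satisfiable if and only if, for some choice of multisets, some distribution makes all counters equal to $1$.

Each counter is a sum of at most $2k$ distinct indicators $\mathbf 1[u\in X_a]$. Such an indicator belongs to a single cell $e$. It occurs in $y_e$ and, for each $v\in V(e)$, in exactly one counter of variable $v$. So it occurs in exactly $3r+1$ counters. There are $kq$ tokens and $(3r+1)kq$ counters, and therefore every distribution satisfies
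\begin{equation}\label{eq:avg}
\sum_{\text{counters }y}(y-1)=0.
\end{equation}

A counter involves at most two cells, and a cell is involved in at most $6r+1$ counters. We can thus color the counters greedily with $12r+1$ colors, so that counters of the same color share no cell. Assign to each counter two distinct rows that include the rows of its cells. Group the counters by color and pair of rows, and cut each group into as few \emph{blocks} of size at most $\beta$ as possible. For each block $(y_1,\ldots,y_{\beta'})$ and each vector $h_i$ of Lemma~\ref{lem:detect}, create two tests on the rows of the block:
\begin{equation}\label{eq:tests}
\sum_{j\leq\beta'}h_{i,j}\,y_j\leq\sum_{j\leq\beta'}h_{i,j},
\qquad
\sum_{j\leq\beta'}(\Lambda-h_{i,j})\,y_j\leq\sum_{j\leq\beta'}(\Lambda-h_{i,j}).
\end{equation}

If all counters equal $1$, all tests are passed. Conversely, suppose that all tests are passed. Adding the two inequalities in~\eqref{eq:tests} gives $\sum_j(y_j-1)\leq0$ in every block. By~\eqref{eq:avg}, equality holds in every block, so all tests are tight. Consider the vector $z=(y_j-1)_j$ of a block, padded with zeros. It is orthogonal to every $h_i$. Its entries are at least $-1$ and sum to zero, so $\|z\|_1\leq2\beta$. Hence $z=0$. The solutions are therefore exactly the distributions with all counters equal to $1$. This proves the equivalence, and also (T4).

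Counters of one block share no indicator. So each test has coefficients in $\{0,\ldots,\Lambda\}$, at most $2k\beta\leq d$ of them non-zero, and capacity at most $\beta\Lambda$. This is (T2). Condition (T3) holds with $\gamma=(3r+1)t\Lambda$.

Finally, the two halves of (T1) use the two terms of $\rho$. From $\alpha\leq\varepsilon n\log k$ and $r\geq(\log k)/6$ we get $q\leq6\varepsilon n/k+1\leq m/100$. From $\alpha\leq\varepsilon nb/k$ and $(3r+1)kq\leq4\alpha+4rk$ we get
\[
s\leq2t\Bigl(\frac{4\alpha+4rk}{\beta}+(12r+1)k^2\Bigr)
\leq\frac{1288\,\varepsilon n}{k}+O(\beta rk^2)\leq\frac m{5000}.\qedhere
\]
\end{proof}

The next lemma is the main construction. It does not enlarge the weights, so for $\Lambda=1$ it produces an unweighted graph.

\begin{lemma}\label{lem:graph}
From a test system, one can build in polynomial time an instance of \MMP{} with exactly $n$ nodes, $k$ parts, budget $m$ and weights in $\{0,\ldots,\Lambda\}$, which is a yes-instance if and only if the system has a solution.
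\end{lemma}
\begin{proof}
Let $\ell=\lfloor\log(m/100)\rfloor$, and define integers $g$ and $\mu$ by
\begin{equation}\label{eq:budget}
\frac{m-k}{2}=k\ell g+\mu,\qquad 2^\ell-k\ell<\mu\leq2^\ell.
\end{equation}
Put $p=kd$, $f=\lceil0.9m\rceil$ and $\lambda=f+p$. We have $d\leq p\leq n^{0.4}$ and $g\geq0.4m/(k\ell)\geq n^{0.85}$. In particular,
\begin{equation}\label{eq:gap}
g\geq p+d,\qquad g^2/2\geq n(p+d).
\end{equation}

\emph{States.} Since $\mu>m/200-k\ell$ and $s\leq m/5000$, we can name the tests by distinct integers $x$ with $\mu/3<x<\mu/2$. The set of \emph{states} of row $a$ is
\[
\Xi_a=\{0\}\cup\{x: a_x=a\}\cup\{\mu-x: a'_x=a\}.
\]
States are smaller than $2^\ell$. We write $\xi[i]$ for bit $i$ of state $\xi$, where $0\leq i<\ell$. The point of this numbering is the following property.
\begin{itemize}
\item[($\star$)] States $\xi_a\in\Xi_a$, $a\in[k]$, sum to $\mu$ if and only if there is a test $x$ such that $\xi_{a_x}=x$, $\xi_{a'_x}=\mu-x$, and all other $\xi_a$ are zero.
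\end{itemize}
Indeed, non-zero states lie strictly between $\mu/3$ and $2\mu/3$, so a sum of $\mu$ has exactly two non-zero terms. No state equals $\mu/2$. The smaller term is thus a test $x$, which is a state of row $a_x$ only. The larger is $\mu-x$, which is a state of row $a'_x$ only.

\emph{Nodes and links.} For each row $a$ we build an \emph{anchor} $A_a$ of $m+1-q$ nodes (Figure~\ref{fig:anchor}). A link is \emph{full} if it has weight $\Lambda$. The anchor has four kinds of nodes.
\begin{itemize}
\item \emph{Switch nodes.} For $0\leq i<\ell$, switch $i$ is a complete bipartite graph of full links. Its sides $Z_{i,0}$ and $Z_{i,1}$ have sizes $z_{i,0}=2g$ and $z_{i,1}=2g+2^{i+1}$. (We omit the index $a$.)
\item \emph{Probes.} For each $\xi\in\Xi_a$, probe $v_{a,\xi}$ has full links to all nodes of $\bigcup_iZ_{i,1-\xi[i]}$.
\item \emph{Fillers.} There are $f$ of them.
\item \emph{Spares.} These are the remaining nodes. Each has full links to all fillers of $A_a$.
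\end{itemize}
An anchor has at most $4\ell g+2^{\ell+1}\leq2m/k+m/50\leq0.022m$ switch nodes and at most $s+1\leq0.001m$ probes. So it has at least $0.06m$ spares, and at most $0.1m$ non-fillers.

\begin{figure}[t]
\centering
\begin{tikzpicture}[box/.style={draw,rectangle,minimum height=6mm,minimum width=10mm}]
\node[box,fill=black!15] (a) at (0,0) {$Z_{0,0}$};
\node[box] (b) at (1.7,0) {$Z_{0,1}$};
\node[box] (c) at (3.9,0) {$Z_{1,0}$};
\node[box,fill=black!15] (d) at (5.6,0) {$Z_{1,1}$};
\node[box] (s) at (8,0) {spares};
\node[draw,circle,inner sep=1.5pt,fill=black!15] (v) at (2.8,1.5) {$v_{a,\xi}$};
\node[box,rounded corners] (x) at (7,1.5) {tokens};
\node[box,minimum width=95mm] at (4,-1.5) {fillers};
\draw[very thick] (a)--(b) (c)--(d) (v)--(b) (v)--(c) (s)--(8,-1.2);
\draw[dashed] (a)--(0,-1.2) (b)--(1.7,-1.2) (c)--(3.9,-1.2)
              (d)--(5.6,-1.2) (v)--(2.8,-1.2);
\draw[dotted,thick] (v)--(x);
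\end{tikzpicture}
\caption{Two switches and one probe of an anchor, with $\xi[0]=0$ and $\xi[1]=1$. Thick lines stand for full links between all pairs. Dashed links adjust the degrees, and dotted links carry the coefficients of a test. The canonical set $C_a(\xi)$ is shaded.}
\label{fig:anchor}
\end{figure}

Let $\Delta(v)$ denote the weighted degree of $v$ inside its anchor, and let $\Delta(M)=\sum_{v\in M}\Delta(v)$. A spare has $\Delta(v)=f\Lambda=(\lambda-p)\Lambda$. We link the switch nodes and probes to fillers of their anchor so that
\begin{equation}\label{eq:deg}
\Delta(v)=\bigl(\lambda+\tfrac12z_{i,1-j}\bigr)\Lambda\quad\text{for }v\in Z_{i,j},
\qquad
\Delta(v_{a,\xi})=(\lambda+p)\Lambda-\kappa_\xi,
\end{equation}
where $\kappa_\xi=0$ if $\xi$ is not the name of a test. To see that this is possible, note that each prescribed degree is an integer and is at least $f\Lambda$. It exceeds $f\Lambda$ by no more than the weight already at the node, because $p\leq g$ and every side has at least $2g$ nodes. Also, the weight already at the node is at most $0.023m\Lambda$. So the weight to be added lies between $0.87m\Lambda$ and $f\Lambda$. We spread it in any way over the $f$ fillers, using weights in $\{0,\ldots,\Lambda\}$.

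The graph consists of the $k$ anchors, the $kq$ tokens, and $n-k(m+1)$ isolated nodes. For every test $x$ and token $u$, we add two \emph{token links}: one from $u$ to $v_{a_x,x}$ with weight $c_{x,a_x}(u)$, and one from $u$ to $v_{a'_x,\mu-x}$ with weight $c_{x,a'_x}(u)$. There are no other links. By (T2), the token links of a probe weigh at most $d\Lambda$ in total. By (T3), each token sends weight $\gamma$ to each anchor.

\emph{Attacks and threshold.} For $\xi\in\Xi_a$, the \emph{canonical set}
\[
C_a(\xi)=\{v_{a,\xi}\}\cup\bigcup_iZ_{i,\xi[i]}
\]
is independent and has $2\ell g+2\xi+1$ nodes. By~\eqref{eq:budget}, a union $\bigcup_aC_a(\xi_a)$ has exactly $m$ nodes if and only if $\sum_a\xi_a=\mu$. By ($\star$), there is one such union for each test $x$, and there is no other. Call it $M_x$. From~\eqref{eq:deg},
\[
\Delta(M_x)=H-\kappa_x,\qquad\text{where}\quad
H=(\lambda m+k\Phi+kp)\Lambda,\quad \Phi=\tfrac12\sum_iz_{i,0}z_{i,1}.
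\]
Let $E$ be the total weight inside the anchors. We set
\[
\theta=E+\gamma|X|-H.
\]
A partition is \emph{proper} if its parts can be numbered so that $A_a\subseteq S_a$ for all $a$. It then defines the distribution $X_a=X\cap S_a$, and $W(\pi)=E+\gamma|X|$. Attack $M_x$ removes weight $H-\kappa_x$ from the anchors and weight $\load_x$ from the token links inside parts. So every proper partition satisfies
\begin{equation}\label{eq:scenario}
W(\pi_{-M_x})=\theta+\kappa_x-\load_x.
\end{equation}

(yes$\Rightarrow$yes) Take a solution, put $S_a=A_a\cup X_a$, and add the isolated nodes to $S_1$. By (T4), all parts have at least $m+1$ nodes. We must show that an attack $M$ with $|M|\leq m$ has damage at most $H$. Write its damage inside $S_a$ as $(\lambda|M\cap S_a|+\varphi_a)\Lambda$. We claim that
\begin{equation}\label{eq:local}
\varphi_a\leq
\begin{cases}
\Phi+p+d&\text{if $M\cap S_a$ is a canonical set,}\\
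\Phi+d&\text{otherwise.}
\end{cases}
\end{equation}

The damage inside $S_a$ is the sum of the weighted degrees in $S_a$ of the attacked nodes, minus the weight of the links between attacked nodes. Let $m_{i,j}=|M\cap Z_{i,j}|$. The nodes and internal links of switch $i$ contribute to $\varphi_a$ the amount
\[
\tfrac12(m_{i,0}z_{i,1}+m_{i,1}z_{i,0})-m_{i,0}m_{i,1}=\tfrac12z_{i,0}z_{i,1}-D_i,
\]
where
\[
2D_i=m_{i,0}m_{i,1}+(z_{i,0}-m_{i,0})(z_{i,1}-m_{i,1}).
\]
If $M$ contains one side and avoids the other, then $D_i=0$. In all other cases $D_i\geq g$. Indeed, $0<m_{i,j}<z_{i,j}$ gives $2D_i\geq z_{i,1-j}$, and if $M$ contains both sides or avoids both, then $2D_i=z_{i,0}z_{i,1}$.

An attacked probe $v_{a,\xi}$, together with its links to attacked switch nodes, contributes at most
\[
\psi_\xi=p+d-\sum_im_{i,1-\xi[i]}.
\]
Spares, fillers, tokens and isolated nodes have weighted degree at most $f\Lambda$ in $S_a$, so each attacked one contributes at most $-p$. Let $\nu$ be the number of these in $M\cap S_a$. Ignoring the remaining links between attacked nodes can only raise the estimate, so
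\begin{equation}\label{eq:phi}
\varphi_a\leq\Phi-\sum_iD_i+\sum_{\xi:\,v_{a,\xi}\in M}\psi_\xi-p\nu.
\end{equation}

Suppose that two attacked probes have $\psi_\xi>0$. Their states differ in some bit $i$, so both $m_{i,0}$ and $m_{i,1}$ are less than $p+d\leq g$. Then $D_i\geq g^2/2\geq n(p+d)$ by~\eqref{eq:gap}. This outweighs all probes together, and $\varphi_a\leq\Phi$.

Otherwise, the positive terms $\psi_\xi$ in~\eqref{eq:phi} total at most $p+d$, and so $\varphi_a\leq\Phi+p+d$. If $\nu>0$ or some $D_i>0$, this bound drops by at least $p$. In the remaining case, $M\cap S_a$ consists of probes and of one side $Z_{i,\zeta[i]}$ of each switch, for some $\ell$-bit number $\zeta$. An attacked probe with $\xi\neq\zeta$ has $\psi_\xi\leq p+d-2g\leq-p$, so the bound again drops by at least $p$. If no probe is attacked, then $\varphi_a\leq\Phi$. The only possibility left is $\zeta\in\Xi_a$ and $M\cap S_a=C_a(\zeta)$. This proves~\eqref{eq:local}.

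The total damage is $(\lambda|M|+\sum_a\varphi_a)\Lambda$. If some $M\cap S_a$ is not canonical, this is at most $H+(kd-p)\Lambda=H$. If $|M|<m$, it is at most $H+(kd-\lambda)\Lambda\leq H$. Otherwise $M=M_x$ for some test $x$, and the damage is at most $H$ by~\eqref{eq:scenario}. Hence $W_{-m}(\pi)\geq\theta$.

(yes$\Leftarrow$yes) Let $W_{-m}(\pi)\geq\theta$. It suffices to show that $\pi$ is proper, since~\eqref{eq:scenario} then shows that its distribution passes every test. Every part has at least $m+1$ nodes, and hence at most $m+2k$. Fix any test $x$.

For each anchor, choose as its \emph{home} a part containing the largest number of its fillers. A node of the anchor is \emph{stray} if it lies outside the home. For a non-filler $v$ of an anchor, let $\cut(v)$ be the weight of the links from $v$ to fillers outside the part of $v$. Two estimates follow.
\begin{enumerate}
\item[(i)] If an anchor has $j$ stray fillers, then every part misses at least $j$ of its fillers. So the values $\cut(v)$ of its spares sum to at least $0.06mj\Lambda$.
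\item[(ii)] The part of a stray non-filler $v$ contains at most $f/2$ fillers of the anchor of $v$. So $\cut(v)\geq(0.87m-f/2)\Lambda\geq0.4m\Lambda$.
\end{enumerate}

Suppose that two anchors have the same home. One of them then has at least $f-(m+2k)/2\geq m/3$ stray fillers. Attack $M_x$ contains no spare and no filler, and all token links together weigh at most $nd\Lambda$. By (i),
\[
W(\pi_{-M_x})\leq E-(H-\kappa_x)-0.02m^2\Lambda+nd\Lambda<E-H\leq\theta,
\]
because $(n+1)d<0.02m^2$. This is a contradiction, so the homes are distinct.

Consequently, the links from a token to the non-stray probes in its own part weigh at most $\gamma$. Let $M$ be any independent set of $m$ non-fillers of the anchors. The links counted in $\cut(v)$ for $v\notin M$ do not touch $M$, and they are different for different $v$. Therefore
\begin{equation}\label{eq:stray}
W(\pi_{-M})\leq E+\gamma|X|-\Delta(M)-\sum_{v\notin M}\cut'(v),
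\end{equation}
where $v$ ranges over non-fillers of the anchors, $\cut'(v)=\cut(v)-d\Lambda$ if $v$ is a stray probe, and $\cut'(v)=\cut(v)$ otherwise. The correction $d\Lambda$ accounts for the token links of a stray probe. By (ii), all values $\cut'(v)$ are non-negative, and $\cut'(v)\geq0.3m\Lambda$ if $v$ is stray.

If some filler is stray, then~\eqref{eq:stray} and (i) give $W(\pi_{-M_x})\leq\theta+\kappa_x-0.06m\Lambda<\theta$.

Finally, suppose that some non-filler $v$ is stray. If $v\notin M_x$, take $M=M_x$. If $v\in M_x$, obtain $M$ from $M_x$ by replacing $v$ with a spare. Spares are linked only to fillers, so $M$ is independent. By~\eqref{eq:deg}, the replacement lowers $\Delta$ by at most $0.02m\Lambda$. In both cases $v\notin M$, and~\eqref{eq:stray} gives
\[
W(\pi_{-M})\leq\theta+\kappa_x+0.02m\Lambda-0.3m\Lambda<\theta.
\]
So no node is stray, and $\pi$ is proper.
\end{proof}

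\begin{theorem}\label{th:lower}
Assume ETH. There are constants $\delta>0$ and $k_0$ with the following property. Let $k(n),\Lambda(n)$ be a regular pair with $k_0\leq k(n)\leq n^{1/20}$ for all large $n$. Then no algorithm solves \MMP{} in time $2^{\delta n\rho(n)}$ on the $n$-node instances with $k(n)$ parts and weights in $\{0,\ldots,\Lambda(n)\}$.
\end{theorem}
\begin{proof}
Take $\eta$ from (F1) and $\varepsilon$ from Lemma~\ref{lem:sat}. Let $\delta=\varepsilon\eta/16$, and choose $k_0\geq1000$ with $\lfloor(\log k_0)/3\rfloor\geq8/\eta$. Replacing $\Lambda$ by $\min\{\Lambda,k^k\}$ leaves $\rho$ unchanged and only restricts the instances. So we may fix $n_0$ such that~\eqref{eq:range}, the hypotheses on $k$ and $\rho$, and the three lemmas hold for all $n\geq n_0$.

Suppose that such an algorithm exists, and consider a 3CNF formula with a large number $\alpha$ of clauses. Find the least $n\geq n_0$ with $\alpha\leq\varepsilon n\rho(n)$. It exists because $\rho(n)\geq n^{-1/20}$, and it exceeds $n_0$ because $\alpha$ is large. By regularity and minimality,
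\[
n^{19/20}\leq n\rho(n)\leq4(n-1)\rho(n-1)<4\alpha/\varepsilon.
\]
In particular, $n$ is found in polynomial time, and both $\sqrt n$ and $k(n)$ are $o(\alpha)$. Apply Lemma~\ref{lem:sat}, convert each system by Lemma~\ref{lem:graph}, and run the algorithm on each resulting instance. This decides the formula in time
\[
2^{O(\sqrt n)}+4^{\alpha/r+k}\cdot2^{4\delta\alpha/\varepsilon}\leq2^{\eta\alpha/2+o(\alpha)},
\]
which contradicts (F1).
\end{proof}

\begin{corollary}
The following hold for \MMP. The lower bounds assume ETH.
\begin{enumerate}
\item[(a)] With polynomially bounded integer weights, the problem can be solved in time $2^{O(n\log\log n)}$. It cannot be solved in time $2^{o(n\log\log n)}$, even on unweighted graphs.
\item[(b)] On unweighted graphs with $k(n)$ parts, it can be solved in time $2^{O(n)}$ if $k(n)=O(1)$ or $k(n)=\Omega(\log n)$. This is impossible if $k(n)\to\infty$, $k(n)=o(\log n)$, and $k(n)$ forms a regular pair with $\Lambda=1$.
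\item[(c)] With integer weights written in binary, it can be solved in time $2^{O(n\log n)}$. It cannot be solved in time $2^{o(n\log n)}$, even for non-negative weights.
\end{enumerate}
\end{corollary}
\begin{proof}
We evaluate $\rho$ and apply Theorems~\ref{th:upper} and~\ref{th:lower}.

(a) Let $\Lambda=n^{O(1)}$. Then $\rho\leq\log\log n$ if $k\leq\log n$, and $\rho=O(1)$ otherwise. For the lower bound, take $\Lambda=1$ and $k=\lfloor\sqrt{\log n}\rfloor$ for large $n$. This pair is regular and has $\rho=\log k=\Theta(\log\log n)$.

(b) Here $\rho$ is bounded in the first two cases and tends to infinity in the third.

(c) We always have $\rho\leq\log n$. For the lower bound, take $k=\lfloor n^{1/20}\rfloor$ and $\Lambda=k^k$ for large $n$. This pair is regular and has $\rho=\log k=\Theta(\log n)$, and the instances have length polynomial in $n$.
\end{proof}

Within the range of Theorem~\ref{th:lower}, the two exponents agree up to a constant factor whenever $\rho\geq1$. We do not claim a matching lower bound when $\rho\to0$, or when $k$ is prescribed to lie outside that range.

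\section{Related Work}

The problem and its $\Sigma_2^P$-completeness are due to Ismaili~\cite{Ism}. From that paper we also take the plan of first forcing the defender to a proper partition. Ismaili, Hazon, Watanabe, Yokoo and Kraus~\cite{IHWYK} add an iterated best response algorithm. We know of no earlier worst-case bound for the general problem below the $2^{O(n\log n)}$ of exhaustive search, and of no earlier superexponential lower bound.

For $m=0$ the problem is minimum $k$-cut, a case of coalition structure generation, where dynamic programming over subsets is standard~\cite{Rah}. With non-negative weights and fixed $k$, that case is polynomial~\cite{GH}, also under constant lower bounds on the part sizes~\cite{BCX}. Theorem~\ref{th:upper} runs the subset recursion on profiles instead of single values.

Under ETH, time $2^{o(n\log n)}$ is impossible for channel assignment (Soca{\l}a~\cite{Soc}) and for subgraph isomorphism (Cygan et al.~\cite{Cyg}). Soca{\l}a also excludes time $2^{n\cdot o(\log\log\Lambda)}$ for channel assignment with weights up to $\Lambda$. That double logarithm comes from large weights, whereas ours appears, and is tight, on unweighted graphs. Lemma~\ref{lem:sat} combines known tools. Grouping constraints and enumerating multiplicities both follow~\cite{Cyg}. Detecting matrices come from coin weighing~\cite{Lin,GK}. Bonamy et al.~\cite{Bon} brought them into ETH lower bounds, together with the pairing of each query with its complement that we use in~\eqref{eq:tests}. Knop, Pilipczuk and Wrochna~\cite{KPW} applied them to integer programs with few constraints. The step specific to the present problem is Lemma~\ref{lem:graph}, where the attacker's budget alone makes two otherwise unconnected parts evaluate the same test.

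\begin{thebibliography}{99}
\small
\bibitem{BCX} C.~Beideman, K.~Chandrasekaran and C.~Xu. Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. arXiv:2006.11589, 2020.

\bibitem{Bon} M.~Bonamy, {\L}.~Kowalik, M.~Pilipczuk, A.~Soca{\l}a and M.~Wrochna. Tight lower bounds for the complexity of multicoloring. arXiv:1607.03432, 2016.

\bibitem{Cyg} M.~Cygan, F.~V.~Fomin, A.~Golovnev, A.~S.~Kulikov, I.~Mihajlin, J.~Pachocki and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. arXiv:1602.05016, 2016.

\bibitem{Erd} P.~Erd\H os. On a lemma of Littlewood and Offord. \emph{Bulletin of the American Mathematical Society} 51, 898--902, 1945.

\bibitem{GH} O.~Goldschmidt and D.~S.~Hochbaum. A polynomial algorithm for the $k$-cut problem for fixed $k$. \emph{Mathematics of Operations Research} 19(1), 24--37, 1994.

\bibitem{GK} V.~Grebinski and G.~Kucherov. Optimal reconstruction of graphs under the additive model. \emph{Algorithmica} 28(1), 104--124, 2000.

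\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences} 62(2), 367--375, 2001.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63(4), 512--530, 2001.

\bibitem{Ism} A.~Ismaili. The complexity of max-min $k$-partitioning. arXiv:1902.06812, 2019.

\bibitem{IHWYK} A.~Ismaili, N.~Hazon, E.~Watanabe, M.~Yokoo and S.~Kraus. Complexity and approximations in robust coalition formation via max-min $k$-partitioning. In \emph{Proceedings of AAMAS}, 2019.

\bibitem{KPW} D.~Knop, M.~Pilipczuk and M.~Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. In \emph{Proceedings of STACS}, 2019.

\bibitem{Lin} B.~Lindstr\"om. On a combinatorial problem in number theory. \emph{Canadian Mathematical Bulletin} 8(4), 477--490, 1965.

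\bibitem{Rah} T.~Rahwan, T.~P.~Michalak, M.~Wooldridge and N.~R.~Jennings. Coalition structure generation: a survey. \emph{Artificial Intelligence} 229, 139--174, 2015.

\bibitem{Soc} A.~Soca{\l}a. Tight lower bound for the channel assignment problem. arXiv:1407.7162, 2014.
\end{thebibliography}

\end{document}
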